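# Strong solutions of second order accretive evolution equations and strong monotonicity of the duality mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an m-accretive operator with a zero in a real Banach space $X$. Poffald and Reich proved that the problem $u''\in Au$, $u(0)=x\in\overline{D(A)}$, has a bounded strong solution if $X$ is uniformly smooth and its duality mapping is strongly monotone. We remove the smoothness assumption altogether, and show that the associated difference scheme converges to the solution. We also prove that the remaining assumption is exact. It holds if and only if the problem is strongly solvable for all such operators in $\ell^2(X)$, and if and only if it is strongly solvable in $X$ with a uniform estimate of Brézis type. In particular, strong solutions may fail to exist in $L^p$ for $2<p<\infty$.

*Keywords:* Second order evolution equation; Difference inclusion; m-accretive operator; Duality mapping; Strong solution

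## 1. Introduction

Let $A$ be a possibly multivalued m-accretive operator in a real Banach space $X$, with $A^{-1}0\ne\emptyset$. We study the incomplete Cauchy problem

$$u''(t)\in Au(t)\ \text{ a.e. on }(0,\infty),\qquad u(0)=x,\qquad \sup_{t\ge0}\|u(t)\|<\infty,\tag{1.1}$$

and its nonhomogeneous version, in which the inclusion is

$$p(t)u''(t)+r(t)u'(t)\in Au(t)+f(t).\tag{1.2}$$

Discretization leads to inclusions of the form

$$u_{i+1}-(1+\theta_i)u_i+\theta_iu_{i-1}\in c_iAu_i+f_i,\qquad i\ge1.\tag{1.3}$$

In Hilbert spaces, (1.1) was solved by Barbu [2] and Brézis [4]. Its solutions form the semigroup that defines the square root of $A$. For (1.2) we refer to Véron [19] and Morosanu [14], for (1.3) to Morosanu [13], and for other fractional powers to Hauer, He and Liu [10].

In Banach spaces the basic existence theorem is due to Poffald and Reich [17]. It has two geometric hypotheses: $X$ is uniformly smooth, and its duality mapping $J$ is strongly monotone. Recent work on (1.1), such as [16], still takes place in this setting. For (1.3) the picture is different. Reich and Shafrir [18] obtained an existence theorem in general Banach spaces; see [12] for variable $\theta_i$. Djafari Rouhani, Jamshidnezhad and Saeidi [9] then removed the strong monotonicity of $J$ from the asymptotic results of [1,17]. This suggests asking whether it can also be removed from the theory of the differential equation.

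We show that it cannot, and that the other hypothesis is the superfluous one. If $J$ is strongly monotone, with no smoothness assumption, then (1.1) has a unique strong solution for every $x\in\overline{D(A)}$, and the difference scheme converges to it (Theorem 3.7). Variable coefficients and forcing terms are allowed, under the regularity and integrability conditions (H) of Section 3. Conversely, if $J$ is not strongly monotone, there is an m-accretive operator in $\ell^2(X)$ for which (1.1) has no strong solution, and no uniform bound for $u''$ holds in $X$ itself (Theorems 4.2 and 4.3). Thus strong monotonicity of $J$ has a role for (1.1) similar to that of the Radon–Nikodým property for first order equations; compare Deville [8].

The difficulty is to identify the limit of approximate solutions. Their second derivatives are only bounded in $L^2$, and without smoothness the usual demiclosedness argument is false (Example 2.5). We use instead the symmetry of the equation under reflection of time. From a discrete solution we build a nonexpansive map that almost fixes both the velocity and its negative. By uniform convexity, the orbit of $0$ then grows at most like $\sqrt n$. If the limit failed to satisfy the inclusion, this orbit would grow linearly. The near affinity of nonexpansive maps used in the first step goes back to Bruck [6].

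## 2. Preliminaries

We write $(\cdot,\cdot)$ for the pairing of $X$ and $X^*$, and $J(x)=\{j\in X^*:(x,j)=\|x\|^2=\|j\|^2\}$. The mapping $J$ may be multivalued. It is *strongly monotone*, with constant $m>0$, if

$$(x-y,j_x-j_y)\ge m\|x-y\|^2\qquad(j_x\in J(x),\ j_y\in J(y)).$$

Integrating along a segment gives

$$\|y\|^2\ge\|x\|^2+2(y-x,j)+m\|y-x\|^2\qquad(j\in J(x)),\tag{2.1}$$

and hence

$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2m\|y\|^2.\tag{2.2}$$

With $m=0$, both inequalities hold in every Banach space. Let $\delta_X$ be the modulus of convexity of $X$.

**Lemma 2.1.** (See [17,20]) *$J$ is strongly monotone if and only if $\inf_{0<\varepsilon\le2}\delta_X(\varepsilon)/\varepsilon^2>0$.*

For instance, if $|\cdot|_0$ is a Hilbert norm and $|\cdot|_1$ is any continuous seminorm, then $(|x|_0^2+|x|_1^2)^{1/2}$ has a strongly monotone duality mapping. Such a norm need not be smooth.

A set $A\subseteq X\times X$ is *accretive* if for all $(x,y),(x',y')\in A$ there is $j\in J(x-x')$ with $(y-y',j)\ge0$. Equivalently, $\|x-x'\|\le\|x-x'+\lambda(y-y')\|$ for all $\lambda>0$. It is *m-accretive* if also $R(I+\lambda A)=X$ for all $\lambda>0$. In that case $A$ is closed and $J_\lambda=(I+\lambda A)^{-1}$ is nonexpansive. The resolvent identity [3] gives

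$$\|J_\lambda x-J_\mu x\|\le|1-\mu/\lambda|\,\|x-J_\lambda x\|.\tag{2.3}$$

Moreover, $\lambda^{-1}\|x-J_\lambda x\|$ is nonincreasing in $\lambda$, and is at most $\|y\|$ for each $y\in Ax$.

A *strong solution* of (1.1) or (1.2) is a bounded function $u\in C([0,\infty);X)\cap W^{2,1}_{loc}((0,\infty);X)$ with $u(0)=x$ that satisfies the inclusion almost everywhere. We put

$$\Delta_au(t)=a^{-2}\big(u(t+a)-2u(t)+u(t-a)\big).$$

**Lemma 2.2.** *Assume (2.1). Let $0<\theta\le\lambda/2$, $e\ge0$, and suppose that $\|y\|\le\theta\|b\|+e$ and $\|y-\lambda b\|\le(\lambda-\theta)\|b\|+e$. Then*

$$m\|y-\theta b\|^2\le4\theta\|b\|e+2e^2.$$

**Proof.** Let $y_1=y/\theta$ and $y_2=(\lambda b-y)/(\lambda-\theta)$, so that $\theta y_1+(\lambda-\theta)y_2=\lambda b$. By (2.1) at the point $b$,

$$\lambda\|b\|^2+m\theta\|y_1-b\|^2\le\theta\|y_1\|^2+(\lambda-\theta)\|y_2\|^2\le\lambda\|b\|^2+4\|b\|e+2e^2/\theta.$$

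Multiply by $\theta$. □

Given $N\ge2$ and $q_1,\dots,q_{N-1}\ge0$, set

$$(\Lambda s)_k=-s_{k+1}+(2+q_k)s_k-s_{k-1},\qquad1\le k<N.$$

Real sequences obey the maximum principle: $\Lambda s\le0$ and $s_0,s_N\le0$ imply $s\le0$.

**Lemma 2.3.** *Let $B_1,\dots,B_{N-1}$ be m-accretive. For given $V_0,V_N,\rho_k\in X$, the system*

$$(\Lambda V)_k+B_kV_k\ni\rho_k,\qquad1\le k<N,$$

*has a unique solution. If $V'$ solves it with right-hand side $\rho'$ and any boundary values, then $s_k=\|V_k-V_k'\|$ satisfies $(\Lambda s)_k\le\|\rho_k-\rho'_k\|$.*

**Proof.** The system reads $V_k=((2+q_k)I+B_k)^{-1}(V_{k+1}+V_{k-1}+\rho_k)$, and this inverse has Lipschitz constant $1/(2+q_k)$. The inequality follows. The right-hand side is a strict contraction for the norm $\max_{1\le k<N}\|V_k\|/\sin(k\pi/N)$, which gives existence and uniqueness. □

**Lemma 2.4.** *Assume (2.1) with some $m\ge0$. Let $w\in W^{2,1}_{loc}((0,\infty);X)$ be bounded, and suppose that for a.e. $t$ there is $j\in J(w(t))$ with $(w''(t),j)\ge0$. Then $\|w\|$ is nonincreasing and*

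$$\|w(t)\|^2\ge2m\int_t^\infty(s-t)\|w'(s)\|^2\,ds.$$

*In particular, strong solutions of (1.1) are unique in every Banach space.*

**Proof.** By (2.1), for a.e. $t>a$,

$$\Delta_a\|w\|^2(t)\ge-2\|w(t)\|\,\|\Delta_aw(t)-w''(t)\|+ma^{-2}\sum_\pm\|w(t\pm a)-w(t)\|^2.$$

Letting $a\to0$ gives $(\|w\|^2)''\ge2m\|w'\|^2$ in the sense of distributions. Thus $\|w\|^2$ is convex and bounded, hence nonincreasing. Integrating twice gives the estimate. For uniqueness, take for $w$ the difference of two solutions. □

The next example is in the spirit of the planar examples of Crandall and Liggett [7].

**Example 2.5.** Give $\mathbb R^2$ the norm $\|x\|^2=|x|_2^2+|x|_1^2$, whose duality mapping is strongly monotone. Let

$$A(x_1,x_2)=\{((1-|s|)/2,\ s):s\in\operatorname{Sgn}x_2\},\qquad\operatorname{Sgn}0=[-1,1].$$

Consider two points of the graph, with parameters $s,s'$, whose arguments differ by $x$. We can choose $j\in J(x)$ with $(s-s')j_2\ge|s-s'|\,|x|_1$, and always $|j_1|\le2|x|_1$. So $A$ is accretive. Solving first for the second coordinate shows that it is m-accretive. The set $A0$ contains $(0,\pm1)$ but not $(0,0)$. Hence a weak $L^2$ limit of functions with values in $A0$ need not take values in $A0$.

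## 3. The strongly monotone case

Throughout this section $J$ is strongly monotone with constant $m$. We treat (1.2) in the normal form

$$u''(t)\in c(t)Au(t)+f(t),\qquad u(0)=x,\qquad\sup_{t\ge0}\|u(t)\|<\infty,\tag{3.1}$$

under the following conditions.

**(H)** $A$ is m-accretive, $z\in A^{-1}0$ and $x\in\overline{D(A)}$. The function $c:(0,\infty)\to(0,\infty)$ is locally Lipschitz, with $\int_0^1tc(t)\,dt<\infty$. Finally, $f\in W^{1,1}_{loc}((0,\infty);X)$ and $\int_0^\infty t\|f(t)\|\,dt<\infty$.

For $0<h\le1/4$, let $c_i,f_i$ be the means of $c,f$ over $[ih,(i+1)h]$, and let $A_i=c_iA+f_i$. The difference scheme is

$$g_i:=h^{-2}(u_{i+1}-2u_i+u_{i-1})\in A_iu_i\quad(i\ge1),\qquad u_0=x,\qquad\sup_i\|u_i\|<\infty.\tag{3.2}$$

We write $g_i=c_iy_i+f_i$ with $y_i\in Au_i$, and $u^h(t)=u_{\lfloor t/h\rfloor}$.

### 3.1. Estimates for the difference inclusion

The existence statement below is of the type found in [12,18].

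**Lemma 3.1.** *Problem (3.2) has a unique solution. It satisfies*

$$\|u_i-z\|\le R:=\|x-z\|+\int_0^\infty t\|f(t)\|\,dt,\qquad\lim_{t\to0}\sup_h\|u^h(t)-x\|=0.$$

**Proof.** By Lemma 2.3 with $q_k=0$, there is a solution $u^N$ on $0\le i\le N$ with $u_0^N=x$ and $u_N^N=z$. Comparison with the constant $z$ gives

$$\|u_i^N-z\|\le\|x-z\|+\sum_k\min(i,k)h^2\|f_k\|\le R.$$

For $N'>N$, the sequence $\|u_i^N-u_i^{N'}\|$ is convex on $[0,N]$, so it is at most $2Ri/N$. Hence $u^N$ converges to a solution of (3.2). The distance between two solutions is convex, bounded and zero at $i=0$, so it vanishes.

Now let $(\xi,\eta)\in A$, and compare $u$ with the constant $\xi$ on $0\le i\le\lfloor1/h\rfloor$. For $t\le1/2$ we obtain

$$\|u^h(t)-x\|\le2\|x-\xi\|+2t(R+\|\xi-z\|)+\int_0^1\min(t,s)\big(c(s)\|\eta\|+\|f(s)\|\big)ds.$$

Let $t\to0$, and then $\xi\to x$. □

**Lemma 3.2.** *Let $d_i=(u_{i+1}-u_i)/h$. For every compact interval $Q\subset(0,\infty)$ there is $C$ such that, for all small $h$,*

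$$\max_{ih\in Q}\|d_i\|\le C,\qquad h\sum_{ih\in Q}\|g_i\|^2\le C.$$

**Proof.** Let $\chi\in C_c^\infty(0,\infty)$ be nonnegative, and let $\chi_i=\chi(ih)$. Since $0\in Az$, accretivity and (2.1) give

$$\|u_{i+1}-z\|^2-2\|u_i-z\|^2+\|u_{i-1}-z\|^2\ge mh^2\|d_i\|^2-2h^2R\|f_i\|.$$

Multiply by $\chi_i/h$ and sum by parts. It follows that $h\sum\|d_i\|^2$ is bounded over each compact subinterval of $(0,\infty)$.

Put $a_i=1/c_i$, $s_i=\|d_i\|$ and $\varphi_i=\|a_{i+1}f_{i+1}-a_if_i\|$. By (H), $\sum\varphi_i$ is also bounded over compact subintervals. Choose $j_i\in J(d_i)$ with $(y_{i+1}-y_i,j_i)\ge0$. Then

$$a_{i+1}(d_{i+1}-d_i,j_i)+a_i(d_{i-1}-d_i,j_i)\ge-h\varphi_is_i.\tag{3.3}$$

Consequently

$$a_{i+1}(s_{i+1}-s_i)-a_i(s_i-s_{i-1})\ge-h\varphi_i,$$

this being trivial if $s_i=0$. By the first step, we can choose $i_0h$ and $i_1h$ on either side of $Q$, in a fixed compact subinterval, with $s_{i_0},s_{i_1}\le C$. Suppose that $s$ attains its maximum over $[i_0,i_1]$ at an interior index $l$. Summing the last inequality gives $a_i(s_i-s_{i-1})\ge-Ch$ for $l<i\le i_1$. Hence $s_l\le s_{i_1}+C$, which proves the first bound.

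Finally, (3.3) and (2.1) give

$$ma_ih^2\|g_i\|^2\le a_{i+1}(s_{i+1}^2-s_i^2)-a_i(s_i^2-s_{i-1}^2)+2h\varphi_is_i.$$

Multiply by $\chi_i/h$ and sum by parts. Since $a_{i+1}(\chi_{i+1}-\chi_i)-a_i(\chi_i-\chi_{i-1})=O(h^2)$, the second bound follows. □

### 3.2. The reflection argument

Fix $G\in X$. For $\lambda>0$ define

$$b_i^\lambda=\lambda^{-1}\big[(I+\lambda A_i)^{-1}(u_i+\lambda G)-u_i\big].$$

This vector vanishes exactly when $G\in A_iu_i$. For $0<\mu<\lambda$ we have

$$G-b_i^\lambda\in A_i(u_i+\lambda b_i^\lambda),\qquad\|b_i^\lambda\|\le\|b_i^\mu\|\le\gamma_i:=\|g_i-G\|.\tag{3.4}$$

Our aim is to bound $b^\lambda$ by the distance from $G$ to second differences taken with a step much larger than $h$.

Fix compact intervals $Q,Q'\subset(0,\infty)$, with $Q$ in the interior of $Q'$. For a sequence $\zeta$, write $\|\zeta\|_Q=h\sum_{ih\in Q}\|\zeta_i\|$. Let $0<\lambda\le1$, and let $n,K\ge1$ and $L\ge21$ be integers. Put $N=LK$ and $H=Kh$, and assume

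$$h\le H^2,\qquad4nL^3H\le\min\{\lambda,\eta_0\}.\tag{3.5}$$

Here $\eta_0>0$ is small, depending only on the data and on $Q,Q'$. Then all indices used below correspond to a fixed compact subset of $(0,\infty)$, on which Lemma 3.2 applies. Constants $C$ may depend on the data, on $Q,Q'$ and on an upper bound for $\|G\|$, but not on $h,\lambda,n,K,L$.

With $\kappa=K(K+N)/N\le2K$, define

$$w_k=\kappa\Big(\frac1{K+k}-\frac1{K+N}\Big),\qquad0\le k\le N.$$

Thus $1=w_0>w_1>\dots>w_N=0$. Set $\pi_N=w_{N-1}$ and, for $1\le k<N$,

$$\pi_k=w_{k+1}-2w_k+w_{k-1}=\frac{2\kappa}{(K+k)((K+k)^2-1)},\qquad q_k=\frac{\pi_k}{w_k}.$$

From now on $\Lambda$ is formed with these $q_k$, so $\Lambda w=0$. Summation by parts shows that, whenever $s_0=0$,

$$s_1=\pi_Ns_N+\sum_{k=1}^{N-1}w_k(\Lambda s)_k.\tag{3.6}$$

Let $\sigma=K^{-1}\sum_{k=1}^Nw_k$. Taking $s_k=k$ and $s_k=k^2/2$ in (3.6), we get

$$\sum_{k=1}^Nk\pi_k=1,\qquad\frac12\sum_{k=1}^Nk^2\pi_k=\sigma K+\frac12.\tag{3.7}$$

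We also have

$$1\le\log L-2\le\sigma\le L,\qquad\sum_{k=1}^N\big|w_k-\tfrac12k^2\pi_k\big|\le6K.\tag{3.8}$$

Indeed, $\sigma K=\kappa\sum_{k=1}^N(K+k)^{-1}-K\ge K(\log(L/2)-1)$. For $k<N$, the $k$th term of the sum in (3.8) is at most $2K\kappa/(K+k)^2+\kappa/(K+N)$. These bounds add up to at most $5K$, and the last term is at most $K/2$.

By Lemma 2.3 and (3.6), two solutions of the system in Lemma 2.3 with $V_0=V_0'$ satisfy

$$\|V_1-V_1'\|\le\pi_N\|V_N-V_N'\|+\sum_{k=1}^{N-1}w_k\|\rho_k-\rho_k'\|.\tag{3.9}$$

We now define a map $F$ on sequences $\zeta$. Let $E_k=\{-k+1,-k+3,\dots,k-1\}$, a set of $k$ integers. Given $i$, put

$$W_k=\frac{u_{i+k}+u_{i-k}}2+h\sum_{l\in E_k}\zeta_{i+l},\qquad1\le k\le N.$$

Let $V$ solve

$$(\Lambda V)_k+h^2A_iV_k\ni q_kW_k,\qquad V_0=u_i,\quad V_N=W_N,\tag{3.10}$$

and set

$$(F\zeta)_i=\frac1h\Big(V_1-\frac{u_{i+1}+u_{i-1}}2\Big).$$

For real sequences put $(Ps)_i=\sum_{k=1}^N\pi_k\sum_{l\in E_k}s_{i+l}$. By (3.7), $P$ is convolution with a symmetric probability vector supported in $|l|<N$. By (3.9), we have the pointwise inequality

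$$\|F\zeta-F\zeta'\|\le P\|\zeta-\zeta'\|.\tag{3.11}$$

**Lemma 3.3.** $\|F^n0\|_Q\le C\sqrt n\,LH$.

**Proof.** Let $v_i=(u_{i+1}-u_{i-1})/(2h)$. For $\zeta=\pm v$ the sum defining $W_k$ telescopes, and $W_k=u_{i\pm k}$. The sequence $V_k=u_{i\pm k}$ solves (3.10), with the additional right-hand side

$$h^2\big[(c_i-c_{i\pm k})y_{i\pm k}+f_i-f_{i\pm k}\big].$$

Hence (3.9) gives, for both signs,

$$\|F(\pm v)_i\mp v_i\|\le\epsilon_i:=h\sum_{|l|<N}\big(|c_i-c_{i+l}|\,\|y_{i+l}\|+\|f_i-f_{i+l}\|\big).$$

By (H) and Lemma 3.2, $\|\epsilon\|_{Q'}\le C(LH)^2$. Iterating (3.11), we find

$$\|(F^n0)_i\mp v_i\|\le R_i:=(P^n\|v\|)_i+\sum_{j=0}^{n-1}(P^j\epsilon)_i.$$

Therefore (2.2) yields

$$m\|(F^n0)_i\|^2\le(R_i-\|v_i\|)(R_i+\|v_i\|),\tag{3.12}$$

and both factors are nonnegative.

Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $Q$ and supported in the interior of $Q'$. Taylor's formula and the symmetry of $P$ give $|P\chi-\chi|\le C(LH)^2$, and so $|P^n\chi-\chi|\le Cn(LH)^2$. Since $v$ is locally bounded,

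$$h\sum_i\chi_i(R_i-\|v_i\|)\le h\sum_i(P^n\chi-\chi)_i\|v_i\|+n\|\epsilon\|_{Q'}\le Cn(LH)^2.$$

In particular, $h\sum_i\chi_i(R_i+\|v_i\|)\le C$. The conclusion follows from (3.12) and the Cauchy–Schwarz inequality. □

The next lemma solves a model of (3.10) approximately, using only comparison with constants.

**Lemma 3.4.** *Fix $i$, and put $b=b_i^\lambda$, $\mu=H^4$, $\beta=\|b\|$, $\beta'=\|b_i^\mu\|$ and $\gamma=\gamma_i$. Let $\tau\ge0$ and $\tau'=\tau+\sigma H\le nLH$. Let $\hat V$ solve*

$$(\Lambda\hat V)_k+h^2A_i\hat V_k\ni q_k(u_i+kh\tau b)+h^2G,\qquad\hat V_0=u_i,\quad\hat V_N=u_i+Nh\tau b.$$

*Then*

$$\|h^{-1}(\hat V_1-u_i)-\tau'b\|\le\sqrt{8/m}\;nLH\,\big[\gamma(\beta'-\beta+H\gamma)\big]^{1/2}.$$

**Proof.** Put $Z_k=\hat V_k-u_i$ and $B=A_i(u_i+\cdot)-G$. Then

$$(\Lambda Z)_k+h^2BZ_k\ni q_kkh\tau b,$$

and by (3.4),

$$g_i-G\in B0,\qquad-b_i^\mu\in B(\mu b_i^\mu),\qquad-b\in B(\lambda b).$$

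Let $\theta$ be the real solution of $(\Lambda\theta)_k=q_kkh\tau+h^2$ with $\theta_0=0$ and $\theta_N=Nh\tau$. By (3.6) and (3.7), $\theta_1=h\tau'$. The maximum principle and (3.5) give

$$0\le\theta_k\le kh\tau+h^2k(N-k)/2\le2n(LH)^2\le\lambda/2.$$

We compare $Z$ with three constants, by means of Lemma 2.3.

*Comparison with $0$.* The sequence $s_k=\|Z_k\|$ satisfies $(\Lambda s)_k\le q_kkh\tau\beta+h^2\gamma$. As $\beta\le\beta'\le\gamma$, it follows that

$$s\le\gamma\theta,\qquad\Lambda(s-\beta'\theta)\le h^2\gamma.\tag{3.28a}$$

*Comparison with $\mu b_i^\mu$.* The sequence $s_k'=\|Z_k-\mu b_i^\mu\|$ satisfies

$$(\Lambda s')_k\le q_k(kh\tau\beta+\mu\beta')+h^2\beta'.$$

Hence $s'\le\beta'(\theta+\mu)$, and so $s-\beta'\theta\le2\mu\gamma$. Let $M=\lceil H^2/h\rceil$. Then $M\le N$ and $H^2\le Mh\le2H^2$. By (3.28a) and the maximum principle on $[0,M]$,

$$s_k-\beta'\theta_k\le2\mu\gamma k/M+h^2\gamma k(M-k)/2\qquad(0\le k\le M).$$

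At $k=1$ this gives

$$\|Z_1\|\le\beta'\theta_1+3hH^2\gamma.\tag{3.13}$$

*Comparison with $\lambda b$.* Replace $q_k$ by $q_k+h^2/\lambda$ in $\Lambda$. For this operator, $Z$ has right-hand side $q_kkh\tau b+h^2Z_k/\lambda$, and the constant $\lambda b$ has right-hand side $q_k\lambda b$. Hence $s_k''=\|Z_k-\lambda b\|$ satisfies

$$(\Lambda s'')_k+h^2s_k''/\lambda\le q_k(\lambda-kh\tau)\beta+h^2s_k/\lambda.$$

Since $s_k''\ge\lambda\beta-s_k$, we obtain $\Lambda\big(s''-\beta(\lambda-\theta)\big)\le2h^2s/\lambda$. The sequence $s''-\beta(\lambda-\theta)$ vanishes at both ends. So (3.6), (3.28a) and (3.5) give

$$\|Z_1-\lambda b\|-\beta(\lambda-\theta_1)\le\frac{2h^2\sigma K}{\lambda}\,2n(LH)^2\gamma\le hH^2\gamma.\tag{3.14}$$

By (3.13) and (3.14), Lemma 2.2 applies to $y=Z_1$ with $\theta=\theta_1$ and

$$e=h\,nLH(\beta'-\beta+H\gamma).$$

Since $\theta_1\beta\le h\,nLH\gamma$ and $e\le2h\,nLH\gamma$, it yields $m\|Z_1-\theta_1b\|^2\le8h\,nLH\gamma\,e$. Divide by $h^2$. □

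**Lemma 3.5.** *Let*

$$\mathcal D=\max_{K\le k\le N}\|\Delta_{kh}u-G\|_{Q'},\qquad\Omega=\max_{ih\in Q',\,|l|<N}\|b_{i+l}^\lambda-b_i^\lambda\|,$$

*and $\Theta=\|b^{H^4}\|_{Q'}-\|b^\lambda\|_{Q'}+H$. Then*

$$\|b^\lambda\|_Q\le\mathcal D+C\Big(\frac1{\log L-2}+\frac L{\sqrt n}+nL\big(\Omega+\Theta^{1/2}\big)\Big).\tag{3.15}$$

**Proof.** Let $\tau,\tau'$ be as in Lemma 3.4, and take $\zeta=\tau b^\lambda$ in (3.10). Then

$$W_k-(u_i+kh\tau b_i^\lambda)=\tfrac12k^2h^2\Delta_{kh}u_i+h\tau\sum_{l\in E_k}(b_{i+l}^\lambda-b_i^\lambda).$$

By (3.9), (3.7) and (3.8), for $ih\in Q'$,

$$h^{-1}\|V_1-\hat V_1\|\le\frac h2\sum_{k=1}^Nk^2\pi_k\|\Delta_{kh}u_i-G\|+6H\|G\|+\tau\Omega.$$

We have $\Delta_{kh}u_i=\sum_{|l|<k}k^{-2}(k-|l|)g_{i+l}$, which is a convex combination. So $\|\Delta_{kh}u-G\|_{Q'}\le C$ for all $k\le N$. By (3.7), the weights $hk^2\pi_k/2$ have sum at most $H/2$ over $k\le K$, and at most $\sigma H+H$ over all $k$. Also,

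$$(F\zeta)_i=h^{-1}(V_1-u_i)-hg_i/2.$$

We sum over $ih\in Q'$, and use Lemma 3.4, the Cauchy–Schwarz inequality and $\|\gamma\|_{Q'}\le C$. The result is

$$\|F(\tau b^\lambda)-\tau'b^\lambda\|_{Q'}\le\mathcal E:=\sigma H\mathcal D+CH+CnLH(\Omega+\Theta^{1/2}).$$

Apply this with $\tau=j\sigma H$ for $0\le j<n$. By (3.11),

$$\|F^n0-n\sigma Hb^\lambda\|_Q\le n\mathcal E.$$

Now use Lemma 3.3, divide by $n\sigma H$, and recall (3.8). □

### 3.3. Existence and convergence

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $Y$ be the corresponding ultrapower of $X$; see [11]. Its elements are classes $[x_\nu]$ of bounded sequences, with norm $\lim_{\mathcal U}\|x_\nu\|$. The constant sequences identify $X$ with a closed subspace. Inequality (2.2) passes to $Y$, so $Y$ is uniformly convex and reflexive.

Let $\tilde A$ consist of the pairs $([x_\nu],[y_\nu])$ with $(x_\nu,y_\nu)\in A$ and both sequences bounded. This operator is m-accretive, with resolvent $\tilde J_\lambda[x_\nu]=[J_\lambda x_\nu]$. In particular, $\tilde A\cap(X\times X)=A$.

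**Lemma 3.6.** *Let $h_\nu\to0$ and $U(t)=[u^{h_\nu}(t)]$. Then $U\in W^{2,2}_{loc}((0,\infty);Y)$, and $U$ is a strong solution of (3.1) in $Y$ for the operator $\tilde A$.*

**Proof.** We use the following elementary fact. Suppose that step functions $\varphi_\nu$ on the grids $h_\nu\mathbb N$ are uniformly bounded near $Q$, and satisfy there

$$\lim_{\varepsilon\to0}\ \limsup_{\nu\to\infty}\ \sup_{|t-s|\le\varepsilon}\|\varphi_\nu(t)-\varphi_\nu(s)\|=0.\tag{3.16}$$

Then $\varphi(t)=[\varphi_\nu(t)]$ is continuous. Comparing with Riemann sums on a fixed partition, we see that $\lim_{\mathcal U}\|\varphi_\nu\|_Q=\int_Q\|\varphi\|\,dt$. The same holds with squared norms.

By Lemmas 3.1 and 3.2, the functions $u^{h_\nu}$ satisfy (3.16) locally, and $U$ is bounded and continuous on $[0,\infty)$, with $U(0)=x$. Since $\Delta_{kh}u$ is an average of translates of $g$, Lemma 3.2 also gives $\int_Q\|\Delta_aU\|^2\le C$ for all small $a$. By reflexivity, $U\in W^{2,2}_{loc}$. Hence $\Delta_aU\to U''$ in $L^2_{loc}$.

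Fix $G=[G_\nu]\in Y$, and form $b^\lambda$ with $h=h_\nu$ and the vector $G_\nu$. For fixed $\lambda$, the resulting step functions satisfy (3.16), by (2.3) and (H). They represent

$$B_G^\lambda(t)=\lambda^{-1}\Big[\tilde J_{\lambda c(t)}\big(U(t)+\lambda(G-f(t))\big)-U(t)\Big].$$

As $\lambda\downarrow0$, the functions $\|B_G^\lambda\|$ increase to a function $\beta_G$. By (3.4) and monotone convergence, $\beta_G$ is locally integrable.

Fix $Q,Q',L,n,\lambda$ and a small $H_0>0$. Take $K=\lceil H_0/h_\nu\rceil$. Then $H\ge H_0$, $H\to H_0$, and (3.5) holds for large $\nu$. The quantities in (3.15) satisfy

$$\lim_{\mathcal U}\mathcal D\le\sup_{0<a\le LH_0}\int_{Q'}\|\Delta_aU-G\|,\qquad\lim_{\mathcal U}\Theta\le\int_{Q'}(\beta_G-\|B_G^\lambda\|)+H_0.$$

For the first inequality, choose a maximizing $k_\nu$ and let $a=\lim_{\mathcal U}k_\nu h_\nu$. For the second, use $\|b^{H^4}\|_{Q'}\le\|b^{H_0^4}\|_{Q'}$. By (3.16), $\lim_{\mathcal U}\Omega$ tends to $0$ with $H_0$. Passing to the limit in (3.15), and then letting $H_0\to0$, we obtain

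$$\int_Q\|B_G^\lambda\|\le\int_{Q'}\|U''-G\|+C\bigg(\frac1{\log L-2}+\frac L{\sqrt n}+nL\Big(\int_{Q'}(\beta_G-\|B_G^\lambda\|)\Big)^{1/2}\bigg).$$

Let successively $\lambda\to0$, $n\to\infty$, $L\to\infty$ and $Q'\downarrow Q$. This gives

$$\int_Q\beta_G\le\int_Q\|U''-G\|$$

for every compact interval $Q\subset(0,\infty)$. Therefore

$$\|B_G^1(t)\|\le\|U''(t)-G\|\quad\text{for a.e. }t.$$

Use this for all $G$ in a countable dense subset of a separable subspace containing almost all values of $U''$. Since $G\mapsto B_G^1(t)$ is nonexpansive, we conclude that $B^1_{U''(t)}(t)=0$ for a.e. $t$. This means that $U''(t)\in c(t)\tilde AU(t)+f(t)$. □

**Theorem 3.7.** *Let $X$ be a real Banach space with a strongly monotone duality mapping, and assume (H). Then (3.1) has a unique strong solution $u$, and $u\in W^{2,2}_{loc}((0,\infty);X)$. The solutions $u^h$ of (3.2) converge to $u$ as $h\to0$, uniformly on bounded subsets of $[0,\infty)$.*

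**Proof.** Lemma 2.4, applied to a difference of solutions, gives uniqueness both in $X$ and in $Y$.

Suppose that $u^h(t)$ is not Cauchy as $h\to0$, for some $t$. Then there are sequences $h_\nu,h_\nu'\to0$ for which $\|u^{h_\nu}(t)-u^{h_\nu'}(t)\|$ stays bounded away from $0$. Lemma 3.6 gives two different strong solutions in $Y$ with the same initial value, which is impossible.

Thus $u^h(t)$ converges to some $u(t)\in X$. By Lemmas 3.1 and 3.2, the convergence is uniform on bounded sets. The function $U$ of Lemma 3.6 equals $u$, so it and its derivatives take values in $X$. Since $\tilde A\cap(X\times X)=A$, the function $u$ solves (3.1). □

**Corollary 3.8.** *Let $J$ be strongly monotone with constant $m$, let $A$ be m-accretive, and let $z\in A^{-1}0$. For $x\in\overline{D(A)}$, the solution of (1.1) satisfies*

$$\|u'(t)\|\le\frac{\|x-z\|}{\sqrt m\,t},\qquad\int_0^\infty t^3\|u''(t)\|^2\,dt\le\frac3{2m^2}\|x-z\|^2.\tag{3.17}$$

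**Proof.** Lemma 2.4 with $w=u-z$ gives $2m\int_0^\infty t\|u'\|^2dt\le\|x-z\|^2$. Apply the same lemma to $w=(u(\cdot+a)-u)/a$, and let $a\to0$. It follows that $\|u'\|$ is nonincreasing and that

$$\|u'(t)\|^2\ge2m\int_t^\infty(s-t)\|u''(s)\|^2ds.$$

Monotonicity of $\|u'\|$ gives the first estimate. For the second, multiply the last inequality by $t$ and integrate. □

For $m=1$, these are the Hilbert space estimates of Brézis [4].

## 4. The converse

We now show that an almost flat piece of the unit sphere produces rapidly oscillating solutions.

**Lemma 4.1.** *Suppose that $J$ is not strongly monotone. For every $M\ge4$ there are a Lipschitz m-accretive map $A:X\to X$, a unit vector $v$ and a number $0<\rho\le4/M$ with the following properties. We have $A0=0$ and $\|Av\|\le2$, and (1.1) with $x=v$ has a strong solution satisfying*

$$\|u''(t)\|\ge e^{-t}\Big(\frac M8|\sin(t/\rho)|-3\Big).\tag{4.1}$$

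**Proof.** By Lemma 2.1, there are $x_1\ne x_2$ in the unit ball with

$$\delta:=1-\tfrac12\|x_1+x_2\|\le\frac{\|x_1-x_2\|^2}{16M^2}.$$

Put $v=(x_1+x_2)/(2-2\delta)$ and $y_0=(x_1-x_2)/(2-2\delta)$. Then $\|v\|=1$, $0<\|y_0\|\le4/3$, and

$$\|v\pm y_0\|\le1+2\delta\le1+\frac{\|y_0\|^2}{2M^2}.$$

Let $j\in J(v)$. The last inequality implies $|(y_0,j)|\le\|y_0\|^2/(2M^2)$. Set $y=y_0-(y_0,j)v$ and $\rho=2\|y\|/M$. Then

$$(y,j)=0,\qquad\tfrac12\|y_0\|\le\|y\|\le2,\qquad\|v\pm y\|\le1+\rho^2,\qquad0<\rho\le4/M\le1.$$

Define $\psi(s)=0$ for $s\le0$, and

$$\psi(e^{-t})=\frac\rho2e^{-t}\big(\sin(t/\rho)+\rho\cos(t/\rho)\big),\qquad t\in\mathbb R.$$

We have $\psi'(e^{-t})=\rho\sin(t/\rho)-\frac12(1-\rho^2)\cos(t/\rho)$, whose modulus is at most $(1+\rho^2)/2\le1$. Therefore the map

$$T\xi=(\xi,j)v+\psi((\xi,j))y$$

has Lipschitz constant at most $1+\rho^2$. It follows that

$$A=\rho^{-2}\big((1+\rho^2)I-T\big)$$

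is m-accretive. Moreover, $A0=0$ and $Av=v-y/2$.

Let $\phi(t)=\frac\rho4e^{-t}\sin(t/\rho)$. Then

$$\phi''(t)=\frac\rho4e^{-t}\Big[(1-\rho^{-2})\sin(t/\rho)-\frac2\rho\cos(t/\rho)\Big],$$

so $(1+\rho^2)\phi-\rho^2\phi''=\psi(e^{-t})$. Hence $u(t)=e^{-t}v+\phi(t)y$ solves (1.1) with $x=v$. Since $\|y\|/(4\rho)=M/8$, the formula for $\phi''$ gives (4.1). □

**Theorem 4.2.** *Suppose that the duality mapping of $X$ is not strongly monotone, and let $1\le p<\infty$. There are an m-accretive operator $\mathbf A$ in $\ell^p(X)$ with $\mathbf A0=0$, and a point $\mathbf x\in D(\mathbf A)$, for which (1.1) has no strong solution.*

**Proof.** Let $A_n,v_n,u_n$ be given by Lemma 4.1 with $M=4^n$. Define

$$(\mathbf A\xi)_n=2^{-n}A_n(2^n\xi_n)$$

on the set of those $\xi\in\ell^p(X)$ for which this sequence belongs to $\ell^p(X)$. The norm inequality defining accretivity holds in each coordinate, so $\mathbf A$ is accretive. The coordinate resolvents are nonexpansive and fix $0$, so $\mathbf A$ is m-accretive. The point $\mathbf x=(2^{-n}v_n)$ belongs to $D(\mathbf A)$.

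Suppose that $\mathbf u$ is a strong solution with $\mathbf u(0)=\mathbf x$. By Lemma 2.4, its $n$th coordinate is $2^{-n}u_n$. Then (4.1) gives

$$\int_1^2\|\mathbf u''\|\,dt\ge2^{-n}\int_1^2\|u_n''\|\,dt\longrightarrow\infty,$$

a contradiction. □

**Theorem 4.3.** *For a real Banach space $X$, the following are equivalent.*

1. *The duality mapping of $X$ is strongly monotone.*
2. *For every m-accretive operator $A$ in $\ell^2(X)$ with $A^{-1}0\ne\emptyset$, and every $x\in D(A)$, problem (1.1) has a strong solution.*
3. *There is a constant $C$ such that, for every m-accretive operator $A$ in $X$, every $z\in A^{-1}0$ and every $x\in D(A)$, problem (1.1) has a strong solution with*

$$\int_0^\infty t^3\|u''(t)\|^2\,dt\le C\|x-z\|^2.$$

**Proof.** Assume (1). Inequality (2.2) passes to $\ell^2(X)$ by summation. By Lemma 2.1, the duality mapping of $\ell^2(X)$ is strongly monotone, so Theorem 3.7 gives (2). Corollary 3.8 gives (3).

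If (1) fails, Theorem 4.2 shows that (2) fails. The solutions in Lemma 4.1 are unique and have $\|x-z\|=1$, while $\int_1^2\|u''\|\,dt\to\infty$ as $M\to\infty$. So (3) fails as well. □

**Corollary 4.4.** *Let $X=\ell^p$ or $L^p(0,1)$, with $1\le p<\infty$. Problem (1.1) has a strong solution for every m-accretive $A$ with a zero and every $x\in D(A)$ if and only if $1<p\le2$.*

**Proof.** These spaces have a modulus of convexity of power type $2$ exactly when $1<p\le2$. Each of them is isometric to $\ell^p(X)$. Apply Theorems 3.7 and 4.2. □

The sufficiency in Corollary 4.4 is already contained in [17]. Theorem 4.2 concerns strong solutions only, and does not exclude convergence of the scheme to a less regular function.

**Open question.** Under (H), do the solutions of (3.2) converge as $h\to0$ in every uniformly convex Banach space?

## 5. Applications to variable coefficients and fractional powers

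In this section the duality mapping of $X$ is strongly monotone, $A$ is m-accretive with $A^{-1}0\neq\emptyset$, and $x\in\overline{D(A)}$. No smoothness of $X$ is assumed.

**Corollary 5.1.** *Let $p$ be positive and locally Lipschitz on $[0,\infty)$, let $r\in L^\infty_{loc}[0,\infty)$, and let $f\in W^{1,1}_{loc}((0,\infty);X)$. Put*

$$s(t)=\int_0^t\exp\Big(-\int_0^\tau\frac rp\Big)d\tau.$$

*Assume that*

$$\lim_{t\to\infty}s(t)=\infty,\qquad\int_0^\infty\frac{s(t)\|f(t)\|}{p(t)s'(t)}\,dt<\infty.$$

*Then (1.2) has a unique bounded strong solution with $u(0)=x$.*

**Proof.** Write $u(t)=\tilde u(s(t))$. Since $ps''+rs'=0$, the inclusion becomes $\tilde u''\in cA\tilde u+cf$, where $c=1/(ps'^2)$ and all functions are expressed in the variable $s$. The assumptions imply (H), so Theorem 3.7 applies. □

The two conditions in Corollary 5.1 are the continuous counterparts of the conditions $\sum\theta_1\cdots\theta_i=\infty$ and $\sum h_i\|f_i\|<\infty$ used in [9].

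The next result concerns the extension problem by which the powers $A^\alpha$ are defined in [10], where $X$ is a Hilbert space.

**Corollary 5.2.** *For $0<\alpha<1$, the problem*

$$u''(t)+\frac{1-2\alpha}t\,u'(t)\in Au(t),\qquad u(0)=x,$$

*has a unique bounded strong solution.*

**Proof.** As in [10], substitute $s=(t/2\alpha)^{2\alpha}$. This gives (3.1) with $f=0$ and $c(s)=s^{(1-2\alpha)/\alpha}$, which satisfies (H). □

Finally, recall that $X$ satisfies *Opial's condition* if $x_n\rightharpoonup\xi$ implies $\limsup\|x_n-\xi\|<\limsup\|x_n-y\|$ for all $y\ne\xi$.

**Corollary 5.3.** *The solutions of (1.1) define a semigroup $S(t)x=u(t)$ of nonexpansive maps on $\overline{D(A)}$, and $S(t)x\in D(A)$ for a.e. $t>0$. If $X$ satisfies Opial's condition, then $S(t)x$ converges weakly to a zero of $A$ as $t\to\infty$.*

**Proof.** The first assertions follow from Theorem 3.7 and Lemma 2.4. That lemma also shows that $\|u(t)-z\|$ is nonincreasing for each zero $z$.

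For a.e. $t$ we have $\|u(t)-J_1u(t)\|\le\|u''(t)\|$. By (3.17), each interval $[t,t+1]$ contains such a point at which $\|u''\|\le Ct^{-3/2}$, and $\|u'\|\le C/t$ on the whole interval. Hence $u(t)-J_1u(t)\to0$.

Browder's demiclosedness principle [5] states that $I-T$ is demiclosed for every nonexpansive self-map $T$ of a uniformly convex space. Applied to $J_1$, it shows that every weak sequential cluster point of $u(t)$ is a zero of $A$. The distances from $u(t)$ to all zeros converge, so Opial's condition excludes two different cluster points, as in [15]. Since $X$ is reflexive and $u$ is bounded, $u(t)$ converges weakly. □
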